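\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{myso}{Corollary}
\newtheorem{mytheorem}{Theorem}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\title{Zipf's law for a Markov chain in a random environment:\\ fluctuations and condensation of word lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a Markov chain with finitely many transient states (letters) and one absorbing state (the space). List its trajectories (words) by decreasing probability, and let $p(t)$ be the probability of the word of rank $t$. For homogeneous chains the asymptotics of $p(t)$ is known. We ask how much of it is due to homogeneity. We let the transition matrices at successive positions in a word be independent and identically distributed. Their common graph has two intersecting cycles, and their nonzero entries are bounded away from zero.

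A Zipf exponent $1/\beta$ still exists, and $\ln(t\,p(t)^\beta)/\sqrt{\ln t}$ converges in law to a Brownian last passage time on the critical components of the graph. For aperiodic, independent, identically distributed critical components connected in series, the limit is a multiple of the largest eigenvalue of a GUE matrix. For a primitive graph, under two nondegeneracy conditions, we also find the fine structure of the list. On the scale $(\ln t)^{2/3}$ the log-log plot converges to a random chain of parabolic arcs. Word lengths condense: with high probability a bounded set of lengths accounts for nearly all of the first $t$ words, whereas a homogeneous chain needs at least of order $\sqrt{\ln t}$ lengths. The position of the condensate obeys Chernoff's law.
\end{abstract}

\section{Introduction.}

The simplest explanation of Zipf's law for word frequencies is random typing. If letters and the space are typed independently, the probability $p(t)$ of the $t$th most probable word has a power order~\cite{CM}. The Markov version of this model goes back to Mandelbrot~\cite{Man}. Bochkarev and Lerner~\cite{BL} classified all finite homogeneous chains; see also Edwards, Foxall and Perkins~\cite{EFP} and the sequel~\cite{BL2}. If the graph of the chain has two intersecting cycles, then $\ln p(t)\sim-\beta^{-1}\ln t$ for some $\beta\in(0,1)$. The exact order $p(t)=\Theta(t^{-1/\beta})$ holds unless a path passes through two components that both attain the exponent $\beta$. In that case logarithmic factors appear.

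In these works the transition probabilities are the same at every position in a word. In a language, letter statistics depend on the position. It is therefore natural to ask which features of the ordered list survive without homogeneity. We answer this question for the simplest irregular dependence: the transition matrix of each position is drawn at random, once and for all, and the words of the resulting chain are then ranked.

The exponent survives, but the finer picture changes. The deviation of $\ln p(t)$ from a straight line lives on the scale $\sqrt{\ln t}$. Components connected in series, which give only logarithmic factors in~\cite{BL}, give a last passage problem on this scale (Theorem~\ref{T1}). For a nondegenerate chain on a primitive graph, the composition of the list changes too (Theorem~\ref{T2}). Two words picked from the first $T$ have the same length up to a tight error. Moreover, boundedly many lengths dominate the list while the rank is multiplied by $\exp((\ln T)^{2/3})$.

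The closest earlier work that we know concerns homogeneous random fractals, whose cylinders correspond to words with independent letters. It is well understood there that a random walk in the exponent destroys the exact power order. See Barlow and Hambly~\cite{BH}, Troscheit~\cite{Tr} on the failure of Minkowski measurability, and Naderiyan~\cite{Na} for related counting problems. The failure of the exact order in Theorem~\ref{T2}.1 is a Markov version of this effect. Limit theorems for a single generation in a random environment are also known~\cite{HL,HK}. Our subject is the competition between words of different lengths and between components, and we have not found the resulting limit laws or the condensation in the literature. The limiting objects themselves are classical: Brownian last passage times~\cite{GW,Ba,GTW} and Brownian motion with parabolic drift~\cite{Ch,Gr}. Localization near an extremum of a random walk is familiar from Golosov's theorem~\cite{Go}.

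\section{Statement of the main results.}

Fix a directed graph $G_0$ on $\{0,\dots,n\}$, with loops allowed, and an initial distribution $a$ on $\{1,\dots,n\}$. Let $G$ be the subgraph on $\{1,\dots,n\}$. The vertex $0$ is absorbing and can be reached from every vertex, and every vertex can be reached from the support of $a$. We assume throughout that
\begin{equation}\label{cyc}
\text{some vertex of $G$ lies on two different simple cycles.}
\end{equation}
The {\it environment} is a sequence of independent, identically distributed stochastic matrices $(p_{ij}(k))$, $k=1,2,\dots$. We assume that for a constant $p_*>0$
\begin{equation}\label{ell}
p_{ij}(k)\ge p_*\ \text{ if $(i,j)$ is an arc of $G_0$},\qquad p_{ij}(k)=0\ \text{ otherwise}.
\end{equation}
The symbols $\PP$, $\EE$ and ``a.s.'' refer to the environment, and $\Rightarrow$ is convergence in law.

A {\it word} of length $L(w)=L$ is a path $w=(i_1,\dots,i_L,0)$ with $a_{i_1}>0$ and $i_L\ne0$. Its probability is
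$$
\Pr(w)=a_{i_1}\,p_{i_1i_2}(1)\,p_{i_2i_3}(2)\cdots p_{i_L0}(L).
$$
Sort the words by nonincreasing probability, breaking ties by a fixed enumeration. Let $p(t)$ be the probability of the $t$th word, and let $Q(q)$ be the number of words of probability at least $q$.

Choose $d\ge n$ such that the $d$th Boolean power of the adjacency matrix of $G$ is idempotent. Write $i\to j$ if $G$ has a path of exactly $d$ arcs from $i$ to $j$. This relation is transitive. A {\it block} is a maximal nonempty set $H$ with $i\to j$ for all $i,j\in H$, provided that $i\to j$ also holds for some $i$ in the support of $a$ and some $j\in H$. An aperiodic strongly connected component containing a cycle is a block. For a periodic component, the blocks are its accessible cyclic classes. For different blocks write $H\prec H'$ if $i\to j$ for some, and hence all, $i\in H$, $j\in H'$.

Put $P_k(s)=(p_{ij}(k)^s)_{i,j=1}^n$, with $0^s=0$. Let $Z_{H,k}(s)$ be the sum of the entries of $P_1(s)\cdots P_k(s)$ with both indices in $H$. Letting $k\to\infty$ through multiples of $d$, define
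$$
\Lambda_H(s)=\lim k^{-1}\EE\ln Z_{H,k}(s).
$$
The equation $\max_H\Lambda_H(\beta)=0$ has a unique root $\beta$, and $0<\beta<1$. Call $H$ {\it critical} if $\Lambda_H(\beta)=0$. Put
$$
\mu_H=-\Lambda_H'(\beta)>0,\qquad
\Sigma_{HH'}=\lim k^{-1}\mathop{\rm Cov}\bigl(\ln Z_{H,k}(\beta),\ln Z_{H',k}(\beta)\bigr).
$$
These definitions are justified in Section~3. We measure the deviation from the exact power law by
$$
F(t)=\ln\bigl(t\,p(t)^\beta\bigr).
$$

\begin{mytheorem}\label{T1}
Assume (\ref{cyc}) and (\ref{ell}). Then $\ln p(t)\sim-\beta^{-1}\ln t$ a.s., and
$$
\frac{F(t)}{\sqrt{\ln t}}\ \Rightarrow\ \mathcal W=\max\sum_{i=1}^{\kappa}\bigl(B_{H_i}(\tau_i)-B_{H_i}(\tau_{i-1})\bigr).
$$
Here $(B_H)$ is a Brownian motion with covariance matrix $\Sigma$. The maximum is taken over all chains $H_1\prec\dots\prec H_\kappa$ of critical blocks and all $0=\tau_0\le\dots\le\tau_\kappa$ with $\beta\sum_i\mu_{H_i}(\tau_i-\tau_{i-1})=1$.
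\end{mytheorem}

Let $\lambda_\kappa$ be the largest eigenvalue of a Hermitian $\kappa\times\kappa$ matrix $M$ with density proportional to $\exp(-\mathop{\rm tr}M^2/2)$ (the GUE). By~\cite{Ba,GTW}, it has the same law as the maximum of $\sum_i(B_i(\tau_i)-B_i(\tau_{i-1}))$ over $0=\tau_0\le\dots\le\tau_\kappa=1$, where the $B_i$ are independent standard Brownian motions. Brownian scaling gives the following.

\begin{myso}\label{GUE}
Suppose that the critical blocks are aperiodic components $H_1\prec\dots\prec H_\kappa$ whose transition submatrices are independent and identically distributed. Put $\mu=\mu_{H_1}$ and $\sigma^2=\Sigma_{H_1H_1}$. Then $F(t)/\sqrt{\ln t}\Rightarrow\sigma(\beta\mu)^{-1/2}\lambda_\kappa$.
\end{myso}

Now let $G$ be {\it primitive}, that is, strongly connected and aperiodic. There is only one block, so we omit the index $H$ and put $\sigma^2=\Sigma$, $v=\Lambda''(\beta)$. For a rank $T$ define
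$$
N=\frac{\ln T}{\beta\mu},\qquad \ell=\Bigl(\frac{2\sigma vN}{\mu^2}\Bigr)^{2/3},\qquad h=\sigma\sqrt\ell,\qquad
Y_T=\ln\sum_{L(w)=\lfloor N\rfloor}\Pr(w)^\beta .
$$
Let $B$ be a standard two-sided Brownian motion. The function $B(z)-z^2$ a.s.\ has a unique maximum point $z^*$~\cite[Lemma~2.6]{KP}. Its law is Chernoff's distribution.

\begin{mytheorem}\label{T2}
Assume (\ref{cyc}) and (\ref{ell}), and let $G$ be primitive. In items 2--4 assume also that $\sigma>0$ and $v>0$.
\begin{itemize}
\item[{\rm\bf 1.}] If $\sigma>0$, then a.s.\ $p(t)\ne\Theta(t^{-1/\beta})$. If $\sigma=0$, then a.s.\ $p(t)=\Theta(t^{-1/\beta})$. If $\sigma=0$ and $v>0$, then a.s.\ the largest fraction of the first $T$ words having one length is $O((\ln T)^{-1/2})$.
\item[{\rm\bf 2.}] As $T\to\infty$, in the topology of locally uniform convergence in $y\in\mathbb R$,
$$
\frac{F(\lceil Te^{\beta\mu\ell y}\rceil)-Y_T}{h}\ \Rightarrow\ \Psi(y)=\max_{z\in\mathbb R}\bigl(B(z)-(z-y)^2\bigr).
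$$
\item[{\rm\bf 3.}] For all $A,\varepsilon>0$ there is a number $J$ such that, for every large $T$, the following holds with probability at least $1-\varepsilon$. There is a set of at most $J$ integers which, for every $t$ with $|\ln(t/T)|\le A(\ln T)^{2/3}$, contains the lengths of at least $(1-\varepsilon)t$ of the first $t$ words.
\item[{\rm\bf 4.}] Given the environment, pick two of the first $T$ words independently and uniformly, and let $L_T,L'_T$ be their lengths. Under the joint law of the environment and this choice, $(L_T-N)/\ell\Rightarrow z^*$, and the differences $L_T-L'_T$ form a tight family.
\end{itemize}
\end{mytheorem}

The nondegeneracy conditions are easy to check. By the {\it support} we mean the support of the law of one transition matrix.

\begin{myprop}\label{nd}
Let $G$ be primitive. Then $\sigma=0$ if and only if every finite product of matrices $P(\beta)$, with the matrices $P$ taken from the support, has spectral radius one. Further, $v>0$ if some matrix in the support gives different weights to two paths in $G$ with the same ends and the same number of arcs.
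\end{myprop}

In particular, $\sigma>0$ as soon as two matrices in the support, used as homogeneous chains, have different Zipf exponents.

\medskip
{\bf Remark~1.} The function $\Psi$ is the Hopf--Lax potential of the inviscid Burgers equation with white noise initial data. Its maximum point is a pure jump process in $y$~\cite{Gr}, so the graph of $\Psi$ consists of parabolic arcs.

\medskip
{\bf Remark~2.} If $G$ has cycles but (\ref{cyc}) fails, the number of words of length $L$ is polynomially bounded. Hoeffding's inequality then gives $\ln\Pr(w)\sim\EE\ln\Pr(w)$ a.s., uniformly as $L(w)\to\infty$. So $\ln p(t)$ has the same leading term as for the constant arc weights $\exp\EE\ln p_{ij}(1)$.

\medskip
{\bf Examples.} Take two letters, typed independently. At position $k$ their probabilities are $g_k/9$ and $4g_k/9$, where $g_k=e^{\pm\delta}$ with equal chances and $0\le\delta\le1/2$. Thus only the probability of the space varies. Here $\Lambda(s)=\ln\bigl((1+4^s)/9^s\bigr)$, so
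$$
\beta=\tfrac12,\qquad \mu=\ln9-\tfrac23\ln4,\qquad v=\tfrac29\ln^24,\qquad \sigma=\delta/2 .
$$
Word lengths are spread out for $\delta=0$ and condense for every $\delta>0$.

Next take the graph in~\cite[Fig.~2]{BL}, which has two complete components of two vertices, connected in series. If their submatrices are independent copies of each other, Corollary~\ref{GUE} applies with $\kappa=2$.

\section{Properties of products of random substochastic matrices.}

From now on we measure time in {\it steps} of $d$ arcs. This multiplies $\Lambda_H,\mu_H,v,\Sigma$ by $d$ and divides $N,\ell$ by $d$. It does not change $\beta$, $h$ or the law of $\mathcal W$. We keep the same letters for the rescaled quantities. Positive constants $c,C$ are nonrandom and may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

The {\it cost} $\xi(\gamma)$ of a path $\gamma$ in $G$, traversed during a given time interval, is minus the logarithm of the product of its transition probabilities. Every step contains a cycle, and every cycle has a vertex with two outgoing arcs in $G_0$. By (\ref{ell}), the cost of a step therefore lies in a fixed interval $[c_0,C_0]$ with $c_0>0$.

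Let $R(x)$ count the paths of cost at most $x$ that consist of whole steps and start at time $0$ in the support of $a$. Put $x_t=-\ln p(t)$.

\begin{mylemma}\label{red}
For large $x$ and $t$ we have $R(x+1)\asymp R(x)\asymp Q(e^{-x})$ and $R(x_t)\asymp t$. Consequently,
\begin{equation}\label{FR}
F(t)=\ln R(x_t)-\beta x_t+O(1).
\end{equation}
\end{mylemma}

{\bf Proof:} Consider three maps with bounded fibres. The first deletes the last $\lceil1/c_0\rceil$ steps of a path, or all steps if there are fewer. It gives $R(x+1)\le CR(x)$. The second keeps the first $\lfloor(L-1)/d\rfloor$ steps of a word of length $L$. It gives $Q(e^{-x})\le CR(x)$. The third completes a path by a shortest route to $0$. It gives $R(x)\le CQ(e^{-x-C})$. Finally, $Q(e^{1-x_t})<t\le Q(e^{-x_t})$. \hfill$\square$

\medskip
Let $\omega_m$ be the $d$-tuple of matrices used in step $m$. Call a family $X(k,m)=f_{m-k}(\omega_{k+1},\dots,\omega_m)$, $0\le k\le m$, {\it almost additive} if, for all values of the matrices in the support,
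$$
|X(k,k+1)|\le C,\qquad |X(j,m)-X(j,k)-X(k,m)|\le C\quad(j\le k\le m).
$$
Its values on disjoint time intervals are independent. Linear combinations and time reversal preserve almost additivity. The next lemma transfers standard facts about random walks to such families.

\begin{mylemma}\label{aa}
Let $X$ be a real almost additive family.

{\rm\bf A.} There is a rate $\lambda$ such that $\EE X(0,m)=\lambda m+O(1)$ and
$\PP(\max_{j\le m}|X(0,j)-\lambda j|>u)\le Ce^{-cu^2/m}$.

{\rm\bf B.} The standard deviation of $X(0,m)$ is $\sigma_X\sqrt m+O(1)$ for some $\sigma_X\ge0$. For finitely many families, the processes $u\mapsto m^{-1/2}(X(0,\lfloor mu\rfloor)-\lambda mu)$ converge jointly to a Brownian motion with the limiting covariances.

{\rm\bf C.} If $\sigma_X>0$, then $\PP(X(0,m)\in I)\le C(m^{-1/6}+|I|m^{-1/2})$ for every interval $I$.

{\rm\bf D.} If $\lambda=0$ and $\sigma_X>0$, there is $\eta_0>0$ such that for all $r,m\ge1$
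$$
\PP\bigl(X(0,j)\le r+\eta_0j/\sqrt m\ \text{ for all } j\le m\bigr)\le Cr/\sqrt m .
$$
\end{mylemma}

{\bf Proof:} {\bf A.} The means are additive up to a constant, so the first assertion follows from Fekete's lemma. Subtracting $\lambda(m-k)$, assume that $\lambda=0$. By independence, the martingale
$$
U_j=\EE\bigl(X(0,m)\mid\omega_1,\dots,\omega_j\bigr)-\EE X(0,m),\qquad j\le m,
$$
equals $X(0,j)+O(1)$, uniformly in $m$. Its increments are bounded, and the maximal Azuma inequality applies.

{\bf B.} Let $e(m)$ be the standard deviation. Cutting time into $k$ equal parts gives $|e(km)-\sqrt k\,e(m)|\le Ck$. The case $k=2$ shows that $e(2^jm)/\sqrt{2^jm}$ has a limit $\sigma_m$, with $|e(m)-\sigma_m\sqrt m|\le C$. The same inequality for $m$ parts of length $2^j$ gives $\sigma_m=\sigma_1$. Limiting covariances exist by polarization.

Now cut time into parts of length $\lfloor m^{2/3}\rfloor$. At the cutting points up to time $O(m)$, the vector of our families is a sum of independent, identically distributed centered vectors, up to an error $O(m^{1/3})$. By A, these vectors have third moments $O(m)$, and the largest oscillation within a part is $o(\sqrt m)$ in probability. The invariance principle for triangular arrays applies.

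{\bf C.} Up to $O(m^{1/3})$, the variable $X(0,m)$ is a sum of $\lfloor m^{1/3}\rfloor$ independent, identically distributed terms. They have standard deviation $\asymp m^{1/3}$ and third absolute central moment $O(m)$. Apply the Berry--Esseen theorem.

{\bf D.} Since $U_{j+b}-U_j=X(j,j+b)+O(1)$, we can fix $b$ so that these increments have conditional variance at least $1$. Put $\eta_0=1/(8b)$ and
$$
y_i=r+C_1+\eta_0bi/\sqrt m-U_{bi},\qquad i\le m'=\lfloor m/b\rfloor .
$$
Let $C_2$ bound the increments of $y_i$. Choose $C_1\ge C_2$ so large that the event in D implies $y_i\ge C_2$ for all $i$. We may assume that $m\ge2b$ and $r+C_1<\sqrt m$, since otherwise the bound is trivial. Let $\nu$ be the first exit time from $[C_2,\sqrt m]$, truncated at $m'$. Up to time $\nu$ we have $0\le y_i\le2\sqrt m$.

The function $g(y)=y(4\sqrt m-y)$ is nonnegative and increasing on this range. Before time $\nu$, the conditional mean increment of $g(y_i)$ is at most $4\eta_0b-1=-1/2$. Hence
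$$
\EE\bigl(g(y_\nu)+\nu/2\bigr)\le4(r+C_1)\sqrt m .
$$
On the event in D, either $g(y_\nu)\ge3m$ or $\nu=m'$. Markov's inequality finishes the proof. \hfill$\square$

\medskip
For a block $H$, let $Z_H(k,m;s)=\sum_\gamma e^{-s\xi(\gamma)}$, summed over the paths on the time interval $[k,m]$ that are in $H$ at all integer times. By transitivity, $Z_H(0,m;s)=Z_{H,dm}(s)$. Put $K_H=\ln Z_H$; derivatives are taken in $s$. For real $s$, the weights $e^{-s\xi(\gamma)}/Z_H$ define the {\it $s$-tilted law} on these paths. Under it the cost has mean $-K_H'$ and variance $K_H''$.

The next lemma is an elementary form of the cone arguments of Ruelle~\cite{Rue} and Rugh~\cite{Rug}.

\begin{mylemma}\label{an}
Every real $s_0$ is the center of a nonrandom complex disc on which all the functions $K_H(k,m;\cdot)$ are analytic. On this disc $K_H$ and each of its derivatives are almost additive, uniformly in $s$.
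\end{mylemma}

{\bf Proof:} We have $Z_H(k,m;s)=\mathbf 1^{\top}\Pi_{k+1}(s)\cdots\Pi_m(s)\mathbf 1$, where $\Pi_m(s)$ is the $H\times H$ matrix of step $m$. Its entries are $\asymp1$ at $s_0$. So the coordinates of the row $u(s_0)=\mathbf 1^\top\Pi_{j+1}(s_0)\cdots\Pi_k(s_0)$ are comparable to each other. The same holds for columns, which proves almost additivity at $s_0$.

For $s$ in a small disc, the entries of $\Pi_m(s)$ differ from those of $\Pi_m(s_0)$ by factors $1+\delta_{ii'}$ with $|\delta_{ii'}|\le\delta$. Put $z_i=u_i(s)/u_i(s_0)$. We claim that $|z_i-\zeta|\le|\zeta|/4$ for all $i$ and some $\zeta\ne0$. This is clear for the empty product. One more matrix replaces $z$ by
$$
z'_{i'}=\sum_i\pi_{i'i}\,z_i(1+\delta_{ii'}),
$$
where $\pi$ is a stochastic matrix with entries at least $c$. Fix $i_0\in H$ and put $\zeta'=(1-c)\zeta+cz_{i_0}$. Then
$$
|z'_{i'}-\zeta'|\le\bigl((1-c)/4+5\delta/4\bigr)|\zeta|,\qquad|\zeta'|\ge(1-c/4)|\zeta| .
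$$
The claim follows by induction if $\delta\le3c/20$. It holds for columns in the same way.

Thus $Z_H\ne0$ on the disc. Moreover, $Z_H(j,m;s)/\bigl(Z_H(j,k;s)Z_H(k,m;s)\bigr)$ equals its value at $s_0$ times
$$
\frac{1+\theta_0}{(1+\theta_1)(1+\theta_2)},\qquad|\theta_0|\le\tfrac9{16},\quad|\theta_1|,|\theta_2|\le\tfrac14 .
$$
This factor stays in a compact subset of the right half-plane, so its logarithm is bounded. Cauchy's estimates on a smaller disc give the assertion for derivatives. \hfill$\square$

\medskip
By Lemmas~\ref{aa} and~\ref{an}, the limits $\Lambda_H$ and $\Sigma$ exist, $\Lambda_H$ is analytic, and $\Lambda_H^{(j)}$ is the rate of $K_H^{(j)}$. Since steps cost at least $c_0$, we have $\Lambda_H'\le-c_0$. The chain is absorbed during a step with probability at least $p_*^n$, so $\Lambda_H(1)<0$. The component in (\ref{cyc}) contains a block, and the number of closed paths through a vertex of this block grows exponentially. For this block $\Lambda_H(0)>0$. This justifies the definitions of Section~2.

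We record two more consequences. First, Lemma~\ref{aa}.A and the Borel--Cantelli lemma show that a.s., for all large $x$,
\begin{equation}\label{mod}
\bigl|K_H^{(j)}(k,m;\beta)-(m-k)\Lambda_H^{(j)}(\beta)\bigr|\le\sqrt{m-k+1}\,\ln x\qquad(j\le2,\ \ k\le m\le x^2).
\end{equation}
Second, take the $\beta$-tilted law on $[k,m']$ and a path $\gamma$ on $[k,m]$, where $m\le m'$. By the comparability of coordinates,
\begin{equation}\label{pre}
\text{the probability of starting with $\gamma$ is }\ \asymp\ e^{-\beta\xi(\gamma)}/Z_H(k,m;\beta).
\end{equation}

{\bf Proof of Proposition~\ref{nd}:} Let $\sigma=0$. By Lemma~\ref{aa}.B and Doob's inequality for $U_j$, we have $\EE\sup_mK(0,m;\beta)^2<\infty$. Hence $K(k,m;\beta)$ is a.s.\ bounded. Suppose that some product as in the proposition has spectral radius different from one. The sum of the entries of its powers then tends to $0$ or $\infty$. The environment a.s.\ contains arbitrarily accurate copies of arbitrarily many repetitions of the corresponding sequence, aligned with the steps. This is a contradiction.

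Conversely, all entries of $\Pi_{k+1}(\beta)\cdots\Pi_m(\beta)$, $m>k$, are comparable, so their sum is comparable to the spectral radius. If all these radii equal one, then $|K(k,m;\beta)|\le C$ and $\sigma=0$.

For the last assertion, extend both paths by the same arcs to a whole number $b$ of steps. Cut time into segments of $b$ steps. On a positive proportion of the segments the environment is so close to the given matrix that the costs of the two paths differ by at least $c$. Under the $\beta$-tilted law, each of the two paths occurs on a given segment with probability at least $c$. Given the positions at the cutting times, the segments are independent. So the mean conditional variance of the cost on $[0,m]$ is at least $cm$ for large $m$. Hence $K''(0,m;\beta)\ge cm$ and $v>0$. \hfill$\square$

\section{Proof of Theorem~\ref{T1}.}

Put $S_H(\tau)=K_H(0,\lfloor\tau\rfloor;\beta)$. An {\it $x$-schedule} is a chain $H_1\prec\dots\prec H_\kappa$ of critical blocks together with times $0=\tau_0\le\dots\le\tau_\kappa$ such that $\sum_i\mu_{H_i}(\tau_i-\tau_{i-1})=x$. Let
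$$
W(x)=\max\sum_i\bigl(S_{H_i}(\tau_i)-S_{H_i}(\tau_{i-1})\bigr)
$$
over all $x$-schedules. By (\ref{mod}), a.s.\ $W(x)=O(\sqrt x\ln x)$, and
\begin{equation}\label{shift}
\text{moving the times $\tau_i$ by $O(x^{0.9})$ changes the sum by $O(x^{0.46})$.}
\end{equation}

\begin{mylemma}\label{lpp}
Almost surely, $\ln R(x)=\beta x+W(x)+O(x^{0.46})$.
\end{mylemma}

{\bf Proof:} {\it Upper bound.} We sort paths by their itineraries, in the spirit of~\cite{EFP}. At integer times a path visits some blocks $H_1\prec\dots\prec H_\kappa$, critical or not, during intervals $[k_i,m_i]$. By transitivity, fewer than $n$ of its steps lie outside these intervals. A path of cost at most $x$ has at most $x/c_0$ steps, so there are $O(x^{2n})$ itineraries. For $s$ near $\beta$, the number of such paths with a given itinerary is at most
$$
C\exp\Bigl(sx+\sum_iK_{H_i}(k_i,m_i;s)\Bigr).
$$
Put $\Delta=\sum_i\mu_{H_i}(m_i-k_i)-x$, and let $D$ be the total time spent in noncritical blocks. For $s=\beta+\eta$, Taylor's formula and (\ref{mod}) turn the exponent into
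\begin{equation}\label{cher}
\beta x+\sum_iK_{H_i}(k_i,m_i;\beta)-\eta\Delta+O(|\eta|\sqrt x\ln x+\eta^2x).
\end{equation}
The sum here is at most $-cD+O(\sqrt x\ln x)$. If $D>x^{0.7}$, take $\eta=0$. If $|\Delta|>x^{0.9}$, take $\eta=x^{-0.2}\mathop{\rm sign}\Delta$. In both cases (\ref{cher}) is at most $\beta x-cx^{0.7}$, which is less than $\beta x+W(x)$.

In the remaining case take $\eta=0$. A noncritical block visited for a time $j$ contributes at most $-cj+\sqrt{j+1}\ln x\le C\ln^2x$. Close the gaps between the critical intervals and multiply all times by a suitable factor $1+O(x^{-0.1})$. This produces an $x$-schedule and moves the times by $O(x^{0.9})$. By (\ref{shift}), the exponent is at most $\beta x+W(x)+O(x^{0.46})$.

{\it Lower bound.} Take an optimal $x$-schedule and put $m_i=\lfloor(1-x^{-0.2})\tau_i\rfloor+i$. Choose independent $\beta$-tilted paths in the blocks $H_i$. For $i<\kappa$ the path lives on $[m_{i-1}+1,m_i]$, and the last one lives on $[m_{\kappa-1}+1,m_\kappa+\lceil x/c_0\rceil+1]$. Join them into one path starting in the support of $a$, using a fixed connecting step for each pair of vertices.

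If the last path were drawn from the tilted law on $[m_{\kappa-1}+1,m_\kappa]$, the cost up to time $m_\kappa$ would have mean $x-x^{0.8}+O(\sqrt x\ln x)$ and variance $O(x)$. By (\ref{pre}), its actual law up to that time has a bounded density with respect to this one. By Chebyshev's inequality, the cost at time $m_\kappa$ lies in $[x-2x^{0.8},x]$ with probability at least $1/2$.

On this event, cut the path at the last integer time at which its cost is at most $x$. That time is $m_\kappa+O(x^{0.8})$, and the cost then exceeds $x-C_0$. By (\ref{pre}) and (\ref{shift}), each particular result has probability at most $\exp(-\beta x-W(x)+O(x^{0.46}))$. Every result is counted by $R(x)$, and the lower bound follows. \hfill$\square$

\medskip
By (\ref{FR}) and Lemma~\ref{lpp}, $\ln t-\beta x_t=F(t)=W(x_t)+O(x_t^{0.46})$. In particular, a.s.
\begin{equation}\label{xt}
x_t=\beta^{-1}\ln t+O((\ln t)^{0.6}),
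\end{equation}
which proves the first assertion of the theorem. Rescaling schedules and using (\ref{shift}), we get
$$
F(t)=W(\beta^{-1}\ln t)+O((\ln t)^{0.46}).
$$
The ratio $W(\beta^{-1}\ln t)/\sqrt{\ln t}$ is the functional defining $\mathcal W$, evaluated at the processes $\tau\mapsto S_H(\tau\ln t)/\sqrt{\ln t}$. This functional is Lipschitz for the uniform norm on a bounded interval. Lemma~\ref{aa}.B completes the proof. \hfill$\square$

\section{Paths of a given length in the case of a primitive graph.}

Let $G$ be primitive. Write $K_m(s)=K(0,m;s)$ and $S(\tau)=K_{\lfloor\tau\rfloor}(\beta)$. Since all entries of a product of step matrices are comparable, $Y_T=S(N)+O(1)$.

Let $V_m(x)$ count the paths on $[0,m]$ of cost at most $x$, with any initial vertex, and put $V(x)=\sum_mV_m(x)$. Replacing the first step by one that starts in the support of $a$, and using Lemma~\ref{red}, we get $V(x)\asymp R(x)$. Let $\pi_t(m)$ be the fraction of the first $t$ words with $\lfloor(L-1)/d\rfloor=m$. The second map in the proof of Lemma~\ref{red} gives
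\begin{equation}\label{share}
\pi_t(m)\le C\,V_m(x_t)/V(x_t).
\end{equation}

From now on $|x-\mu N|\le N^{0.8}$. The estimate of (\ref{cher}) for $|\Delta|>x^{0.9}$ shows that a.s., for large $N$,
\begin{equation}\label{far}
\sum_{|m-N|>N^{0.95}}V_m(x)\le\exp(\beta x-cN^{0.7}).
\end{equation}
By Lemma~\ref{lpp}, this is at most $V(x)\exp(-cN^{0.7})$ with a smaller $c$. For the other $m$, and a small fixed $\delta>0$, put
$$
\Phi_m(x)=\min_{|s-\beta|\le\delta}\bigl(sx+K_m(s)\bigr).
$$

\begin{mylemma}\label{loc}
Let $v>0$. Almost surely, for large $N$, the following holds uniformly in $|x-\mu N|\le N^{0.8}$ and $|m-N|\le N^{0.95}$.

{\rm\bf A.} $V_m(x)\asymp N^{-1/2}e^{\Phi_m(x)}$.

{\rm\bf B.} With $\rho=N^{2/3}+|m-N|+|x/\mu-N|$,
$$
\Phi_m(x)=\beta x+S(m)-\frac{(x-\mu m)^2}{2vN}+O(\rho^2N^{-1.05}).
$$

{\rm\bf C.} For fixed $A$, if $m$, $m'$ and $x/\mu$ are within $AN^{2/3}$ of $N$, then
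$$
\bigl|\Phi_{m'}(x)-\Phi_m(x)-S(m')+S(m)\bigr|\le C_AN^{-1/3}|m'-m| .
$$
\end{mylemma}

{\bf Proof:} By (\ref{mod}),
$$
x+K_m'(\beta)=x-\mu m+O(\sqrt N\ln N)=O(\rho),\qquad K_m''(\beta)=vN+O(\rho).
$$
By Lemma~\ref{an}, $K_m'''=O(N)$ on a complex disc around $\beta$. So $K_m''\asymp N$ on $[\beta-\delta,\beta+\delta]$ if $\delta$ is small. The minimum is therefore attained at a point $s_m=\beta+O(\rho/N)$ with $K_m'(s_m)=-x$. Between $\beta$ and $s_m$ we have $K_m''=vN+O(\rho)$. Hence
$$
\Phi_m(x)=\beta x+S(m)-\frac{(x-\mu m)^2}{2vN}+O(\rho N^{-1/2}\ln N+\rho^3N^{-2}).
$$
Since $N^{2/3}\le\rho\le CN^{0.95}$, this gives B.

Almost additivity gives $|K'_{m'}-K'_m|\le C|m'-m|$ near $\beta$. Thus
$$
\Phi_{m'}(x)-\Phi_m(x)\le K_{m'}(s_m)-K_m(s_m)\le S(m')-S(m)+C|s_m-\beta|\,|m'-m| .
$$
Exchanging $m$ and $m'$, we obtain C.

For A, let $\mathsf E$ denote expectation under the $s_m$-tilted law on $[0,m]$. Then
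$$
V_m(x)=e^{\Phi_m(x)}\,\mathsf E\bigl(e^{s_m(\xi-x)};\ \xi\le x\bigr).
$$
For real $u$ in a fixed neighborhood of zero,
$$
\ln\mathsf Ee^{iu(\xi-x)}=K_m(s_m-iu)-K_m(s_m)-iux=-K_m''(s_m)u^2/2+O(N|u|^3).
$$
On a smaller fixed neighborhood, this characteristic function differs from that of the normal law with variance $K_m''(s_m)$ by at most $CN|u|^3e^{-cNu^2}$. By Esseen's smoothing inequality~\cite[XVI.3]{Fe}, the two distribution functions differ by $O(N^{-1/2})$. So every unit interval has tilted probability $O(N^{-1/2})$, while $[x-C_1,x]$ has probability at least $N^{-1/2}$ for a large constant $C_1$. The last expectation in the formula for $V_m(x)$ is therefore $\asymp N^{-1/2}$. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T2}.1:} If $\sigma>0$, the limit in Theorem~\ref{T1} is a nondegenerate normal variable. Then $\PP(|F(t)|\le C)\to0$ for every $C$, so $F$ is a.s.\ unbounded.

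Let $\sigma=0$. Then $|S|\le C$ by the proof of Proposition~\ref{nd}. Every sufficiently long path has at least one and at most $C_0/c_0+1$ initial parts, made of whole steps, with cost in $(x-C_0,x]$. By (\ref{pre}), each path with such a cost occurs as an initial part with tilted probability $\asymp e^{-\beta x}$. So there are $\asymp e^{\beta x}$ of them. Summing over intervals gives $V(x)\asymp e^{\beta x}$, and $F$ is bounded by (\ref{FR}).

If also $v>0$, then $\Phi_m(x)\le\beta x+S(m)\le\beta x+C$. Lemma~\ref{loc}.A and (\ref{xt})--(\ref{far}) give $\pi_T(m)=O(N^{-1/2})$ for all $m$. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T2}.2:} Now $\ell\asymp N^{2/3}$ and $h=\mu^2\ell^2/(2vN)\asymp N^{1/3}$. Put
$$
B_N(z)=\bigl(S(N+z\ell)-S(N)\bigr)/h,\qquad|z|\ell\le N^{0.95}.
$$
By almost additivity and Lemma~\ref{aa}.B, $B_N\Rightarrow B$ locally uniformly. Apply Lemma~\ref{aa}.A forwards and backwards from $\lfloor N\rfloor$, on dyadic ranges of $z$. For $A\ge1$ this gives
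\begin{equation}\label{tail}
\PP\bigl(|B_N(z)|>z^2/4\ \text{ for some }|z|\ge A\bigr)\le Ce^{-cA^3}.
\end{equation}
For $x=\mu(N+y\ell)$ with bounded $y$, and $m=N+z\ell$, Lemma~\ref{loc}.B reads
\begin{equation}\label{prof}
\frac{\Phi_m(x)-\beta x-S(N)}h=B_N(z)-(z-y)^2+O\bigl(N^{-0.05}(1+z^2)\bigr).
\end{equation}
Put $\Phi^*(x)=\max_{|m-N|\le N^{0.95}}\Phi_m(x)$. By Lemma~\ref{loc}.A and (\ref{far}), $\ln V(x)=\Phi^*(x)+O(\ln N)$. By (\ref{tail}), with probability as close to one as we wish, the maximum in (\ref{prof}) is attained in a fixed bounded range of $z$ for all $y$ in a given bounded interval. Hence
$$
\bigl(\ln V(x)-\beta x-S(N)\bigr)/h\ \Rightarrow\ \Psi(y)
$$
locally uniformly. For $t=\lceil Te^{\beta\mu\ell y}\rceil$, formula (\ref{xt}) gives $x_t=\mu(N+(y+o(1))\ell)$, uniformly for bounded $y$. The assertion follows from (\ref{FR}) and the continuity of $\Psi$. \hfill$\square$

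\section{Completion of the proof of Theorem~\ref{T2}.}

It remains to pass from the scale $\ell$ to individual lengths. A length can carry a noticeable part of the list only if $S$ nearly has a maximum there, up to a small drift. We show that a window of width $O(\ell)$ contains boundedly many such points on average. Put $X(k,m)=K(k,m;\beta)$.

\medskip
{\bf Proof of Theorem~\ref{T2}.3:} By (\ref{xt}), for the ranks under consideration $x_t=\mu(N+y\ell)$ with $y$ in a fixed bounded interval. By (\ref{tail}) and (\ref{prof}), we can fix $A'$, larger than all these $|y|$, such that the following holds for large $N$ with probability at least $1-\varepsilon/3$. For all these $t$, and all $m$ with $A'\ell<|m-N|\le N^{0.95}$, we have $\Phi_m(x_t)\le\Phi^*(x_t)-h$. We include in this event the almost sure estimates of the preceding sections. By Lemma~\ref{loc}.A, (\ref{share}) and (\ref{far}), the total $\pi_t$-mass outside
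$$
I=\{m:\ |m-N|\le A'\ell\}
$$
is then $o(1)$, uniformly in $t$. Constants may now depend on $A'$.

Let $\theta=CN^{-1/3}$ be the coefficient in Lemma~\ref{loc}.C for the window $|m-N|\le(A'+1)\ell$. Take $\eta_0$ from Lemma~\ref{aa}.D, valid both for $X$ and for the time reversal of $-X$. Put
$$
M=\lfloor\min(\ell,\eta_0^2/\theta^2)\rfloor,\qquad r(m)=\max_{|i|\le M}\bigl(S(m+i)-S(m)-\theta|i|\bigr)\ge0 .
$$
Then $M\asymp\ell\asymp|I|$, and $r(m)$ does not depend on $t$. Lemma~\ref{loc}.C gives $\Phi_m(x_t)\le\Phi^*(x_t)-r(m)$ for $m\in I$. So, simultaneously for all our $t$,
\begin{equation}\label{env}
\pi_t(m)\le Ce^{-r(m)},\qquad m\in I .
\end{equation}
The inequality $r(m)\le r$ implies that
\begin{equation}\label{two}
X(m,m+i)\le r+C+\theta i\quad\text{and}\quad-X(m-i,m)\le r+C+\theta i\qquad(0\le i\le M).
\end{equation}
The forward and the backward conditions are independent. Since $\theta\le\eta_0/\sqrt M$, Lemma~\ref{aa}.D gives $\PP(r(m)\le r)\le Cr^2/M$ for $r\ge1$.

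For an integer $r_0\ge1$ put $\mathcal L=\{m\in I:\ r(m)\le r_0\}$. Summing over $I$, we obtain
$$
\EE|\mathcal L|\le Cr_0^2,\qquad\EE\sum_{m\in I\setminus\mathcal L}e^{-r(m)}\le C\sum_{r\ge r_0}(r+1)^2e^{-r}.
$$
By Markov's inequality, we can choose $r_0$ so that the sum of the bounds (\ref{env}) over $I\setminus\mathcal L$ exceeds $\varepsilon/2$ with probability at most $\varepsilon/3$. Then choose $J$ so that $\PP(d|\mathcal L|>J)\le\varepsilon/3$. Each $m\in\mathcal L$ corresponds to $d$ word lengths, and these lengths form the required set. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T2}.4:} Let $m^*$ be the smallest maximum point of $\Phi_m(x_T)$. Use (\ref{prof}) with $y=o(1)$, the bound (\ref{tail}) and the uniqueness of $z^*$. They give $(m^*-N)/\ell\Rightarrow z^*$. The maximum of $B(z)-z^2$ strictly exceeds its supremum outside any neighborhood of $z^*$. So for each $\alpha>0$, with probability tending to one,
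$$
\Phi_m(x_T)\le\Phi^*(x_T)-\sqrt h\qquad\text{whenever }|m-m^*|\ge\alpha\ell,\ \ |m-N|\le N^{0.95}.
$$
Since $\sqrt h\asymp N^{1/6}$, the $\pi_T$-mass of $\{m:|m-m^*|\ge\alpha\ell\}$ tends to zero in probability. Returning from steps to letters, we get $(L_T-N)/\ell\Rightarrow z^*$ and
\begin{equation}\label{close}
(L_T-L_T')/\ell\to0\quad\text{in probability.}
\end{equation}

Fix $\varepsilon>0$ and take $I,\theta,M,r_0,\mathcal L$ from the preceding proof with $A=1$. Constants may now depend on $\varepsilon$. For large $T$, the indices $\lfloor(L-1)/d\rfloor$ of both words lie in $\mathcal L$ with probability at least $1-3\varepsilon$.

Suppose that $m$ and $m'=m+j$ lie in $\mathcal L$, where $3\le j\le M$, and put $j_1=\lfloor j/3\rfloor$. Conditions (\ref{two}) with $r=r_0$ then hold on four disjoint time intervals: for $M$ steps backwards from $m$, for $j_1$ steps forwards from $m$, for $j_1$ steps backwards from $m'$, and for $M$ steps forwards from $m'$. By Lemma~\ref{aa}.D, this has probability at most $C/(Mj)$.

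In addition, $|S(m')-S(m)|\le r_0+\theta j$. Given the environment on the four intervals, this confines the independent variable $X(m+j_1,m'-j_1)$ to an interval of length $2\theta j+C$. By Lemma~\ref{aa}.C,
$$
\PP(m,m'\in\mathcal L)\le\frac C{Mj}\bigl(j^{-1/6}+\theta\sqrt j\bigr).
$$
Sum over $m\in I$ and $j_0\le j\le\alpha M$, where $\alpha\le1$, and recall that $\theta\sqrt M\le\eta_0$. The probability that two points of $\mathcal L$ are at a distance between $j_0$ and $\alpha M$ is at most $C(j_0^{-1/6}+\sqrt\alpha)$. Choose $j_0$ and $\alpha$ to make this less than $\varepsilon$.

By (\ref{close}), the indices of the two words differ by more than $\alpha M$ with probability $o(1)$. Therefore
$$
\limsup_{T\to\infty}\ \PP\bigl(|L_T-L_T'|>d(j_0+1)\bigr)\le4\varepsilon,
$$
where $\PP$ now includes the choice of the words. This proves tightness. \hfill$\square$

\end{document}
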